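\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\TT{\mathbb{T}}
\def\DD{\mathbb{D}}
\def\ZZ{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\E{\mathcal{E}}
\def\M{\mathcal{M}}
\def\RR{\mathcal{R}}
\def\LL{\mathcal{L}}
\def\e{\varepsilon}
\def\g{\gamma}
\def\o{\omega}
\def\O{\Omega}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\dist{\operatorname{dist}}
\def\supp{\operatorname{supp}}

\title{Sharp asymptotic limits for near-ideal predictors and causal filters of given order and gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider square summable discrete time signals whose spectrum lies in a finite union of arcs that leaves a gap. For prediction and for filtering, we find the asymptotic worst-case error of the best stable causal rational filter of order $d\to\infty$, with free poles and with gain at most $e^{\g d}$, $0<\g\le\infty$. The prediction error for horizons $T_d$ tends to zero if and only if $\limsup T_d/d$ does not exceed a positive critical value. For a frequency response of bounded variation with a jump inside the spectrum, the filtering error is asymptotic to $Cd^{-1/2}$. Both constants are the values of extremal problems for Green potentials. For a single gap $(-\O_0,\O_0)$ and real filters, we solve these problems in closed form for prediction and for the ideal high-pass filter. In that case the critical value is $\frac12\tan(\O_0/2)\big(\sum_{n\in\ZZ}e^{-2\g n^2}\big)^{-2}$.
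\end{abstract}

{\bf Key words}: discrete time signals, spectrum gap, predictors, causal filters, prediction horizon, noise gain, rational approximation, Green potentials.

\section{Introduction}

A gap in the spectrum of a signal makes it possible to imitate non-causal operations by causal ones. Dokuchaev \cite[Theorems 1 and 2]{D23} proved this for signals from $\ell_2$ whose Z-transform vanishes at the frequencies $|\o|<\O_0$. He showed that polynomials in $(1-z^{-1})^{-1}$ predict these signals for any fixed horizon, and reproduce the action of an ideal high-pass filter on them, with an error that vanishes as the degree $d$ grows. Other predictors and filters, including predictors for bounded signals, are given in \cite{D12,D16,D24}. The theorems of \cite{D23} do not say what accuracy or horizon a given degree allows, or whether other filters of the same order do better. The large gain inside the gap, which amplifies noise, is left there for further study.

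We answer these questions asymptotically for stable causal rational filters of order $d\to\infty$. The poles are free, and the gain is at most $e^{\g d}$, where $\g\in(0,\infty]$ is fixed. The spectrum may be any finite union of arcs other than the whole circle. The results are as follows.
\begin{itemize}
\item The prediction horizon may grow linearly with $d$. We find the critical slope, show that the error is exponentially small below it, and find the limit of the error above it.
\item For every frequency response of bounded variation, we find the limit of $d$ times the squared filtering error.
\item For one gap and real filters, we give closed formulas for prediction and for the ideal high-pass filter, for every $\g$. When the gain is unrestricted, the polynomials of \cite{D23} attain the critical slope for prediction. For high-pass filtering, their squared error is asymptotically at least twice the optimal one, and this factor is unbounded as the cutoff approaches the edge of the gap.
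\end{itemize}

The closest sharp results known to us either prescribe the poles or leave the order unrestricted. One-step prediction from finitely many samples has an exponentially small error in the presence of a gap \cite{Ros}; see the survey \cite{BG}, and \cite{CERZ} for related extremal polynomials on an arc. Approximation on an arc by Hardy space functions under a norm constraint, with no bound on the order, goes back to Krein and Nudel'man; sharp rates are in \cite{BGLP}. In physics, the least gain needed to advance a given pulse was found in \cite{MSW}, and related limits for circuits were studied in \cite{KNS,Dug}. To our knowledge, the exact dependence on order and gain together is new, and so are the limits for free poles when $\g=\infty$.

Several ideas are borrowed. Green functions govern rational approximation with prescribed poles \cite{Wal}. Their normal derivatives give the sharp Bernstein inequality for rational functions \cite{KNT} and the constants in polynomial approximation of $|x-x_0|^\alpha$ on general sets \cite{Tot}. Geometric clustering of poles at a singularity goes back to Newman \cite{New}. Conformal maps onto slit domains are a familiar tool for explicit solutions; see, e.g., \cite{PY}. In our problem, causality selects one of the two normal derivatives, and the bound on the gain becomes an obstacle for a Green potential.

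Section \ref{secDef} sets up the problem, and Section \ref{secM} states the general theorems. Section \ref{secGap} gives the formulas for one gap. Section \ref{secExp} describes an explicit predictor and treats left-sided degeneracy. The proofs are in Section \ref{secProof}, and Section \ref{secC} concludes.

\section{Problem setting}\label{secDef}

\subsection*{Some notations}

Let $\DD$ be the open unit disc, $\TT$ the unit circle, and $m$ the Lebesgue measure on $\TT$ with $m(\TT)=1$. We write $\|f\|$ for the norm in $L_2(\TT,m)$, and put
\[
\widehat f(k)=\int_\TT f(z)z^{-k}\,dm,\qquad
\Pi^+_Nf=\sum_{k>N}\widehat f(k)z^k,\qquad
\Pi^-_Nf=\sum_{k<-N}\widehat f(k)z^k .
\]
The Z-transform of $x\in\ell_2$ is $X=\Z x=\sum_{t\in\ZZ} x(t)z^{-t}\in L_2(\TT,m)$.

Throughout, $K\ne\TT$ is a non-empty finite union of disjoint closed arcs of $\TT$ of positive length. Its interior in $\TT$ is $K^\circ$, and $\|f\|_K$ is the norm in $L_2(K,m)$. Let $\X(K)$ be the set of $x\in\ell_2$ such that $\Z x=0$ a.e.\ outside $K$.

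Let $g(z,p)$ be the Green function of the domain $D=(\C\cup\{\infty\})\setminus K$, with singularity $-\log|z-p|$ at $z=p$. We put $g(z,p)=0$ if $z\in K$ or $p\in K$. For a finite positive measure $\mu$ on $\overline\DD$, let
\begin{equation}\label{kappa}
g_\mu(z)=\int g(z,p)\,d\mu(p),\qquad
\kappa_\mu(\xi)=\lim_{s\downarrow0}\frac{g_\mu(e^s\xi)}{s},\quad \xi\in K^\circ .
\end{equation}
The limit exists by Lemma \ref{lemG} below. The unit mass at $p$ is $\delta_p$.

\subsection*{Some definitions}

\begin{definition}
For $\g\in(0,\infty]$, let $\RR_d^\g$ be the set of rational functions $R$ that are finite at infinity, have at most $d$ poles counted with multiplicity, all in $\DD$, and satisfy $\max_\TT|R|\le e^{\g d}$. For a bounded measurable function $H$ on $\TT$, let
\[
\E_d^\g(H)=\inf_{R\in\RR_d^\g}\|H-R\|_K .
\]
\end{definition}

The set $\RR_d^\g$ consists of the transfer functions of stable causal recursive filters of order at most $d$ and gain at most $e^{\g d}$. There is no restriction on the gain if $\g=\infty$. If $y=\Z^{-1}(HX)$ is the desired output and $\widehat y=\Z^{-1}(RX)$ is the actual one, then
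\[
\sup_{x\in\X(K),\ \|x\|_{\ell_2}\le1}\ \sup_{t\in\ZZ}|y(t)-\widehat y(t)|=\|H-R\|_K .
\]
This is the Cauchy--Schwarz inequality, with equality at $t=0$ when $X$ is proportional to $\overline{H-R}$ on $K$. So $\E_d^\g(H)$ is the least worst-case error for the criterion used in \cite{D23}. Prediction with horizon $T$ corresponds to $H(z)=z^T$.

If $1\notin K$, let $\Psi_d$ be the space of polynomials of degree at most $d$ in $(1-z^{-1})^{-1}$, and let $\E_d^\Psi(H)=\min_{\psi\in\Psi_d}\|H-\psi\|_K$. For $\psi\in\Psi_d$ and $r>1$, the function $\psi(rz)$ belongs to $\RR_d^\infty$. Letting $r\downarrow1$ gives $\E_d^\infty(H)\le\E_d^\Psi(H)$.

\begin{definition}
Let $\M_\g$ be the set of positive measures $\mu$ on $\TT$ such that
\[
\mu(\TT)\le1\qquad\mbox{and}\qquad g_\mu(z)\le\g\quad\mbox{for all } |z|>1 .
\]
\end{definition}

By the {\em real case} we mean the following variant. The set $K$ is invariant under complex conjugation, $H(\bar z)=\overline{H(z)}$, the filters in $\RR_d^\g$ and $\Psi_d$ are required to have real coefficients, and the measures in $\M_\g$ are required to be invariant under conjugation.

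\section{The main result}\label{secM}

Let $\g\in(0,\infty]$ be fixed. The two theorems below hold as stated, and also in the real case.

\begin{theorem}\label{ThP}
Let $T_d$ be positive integers, and let
\[
\lambda_\g=\max_{\mu\in\M_\g}\ \inf_{\xi\in K^\circ}\kappa_\mu(\xi).
\]
Then $0<\lambda_\g<\infty$, and the following statements hold.
\begin{itemize}
\item[(i)] $\E_d^\g(z^{T_d})\to0$ if and only if $\limsup T_d/d\le\lambda_\g$.
\item[(ii)] If $\limsup T_d/d<\lambda_\g$, then $\E_d^\g(z^{T_d})=O(e^{-cd})$ for some $c>0$.
\item[(iii)] If $T_d/d\to\lambda\in[0,\infty]$, then
\begin{equation}\label{profile}
\lim_{d\to\infty}\E_d^\g(z^{T_d})^2=\min_{\mu\in\M_\g}m\{\xi\in K^\circ:\ \kappa_\mu(\xi)<\lambda\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{ThF}
Let $H$ have bounded variation on $\TT$, and let $J(\xi)$ be its jump at $\xi$. Put
\[
S_H(\mu)=\frac1{4\pi^2}\sum_{\xi\in K^\circ:\ J(\xi)\ne0}\frac{|J(\xi)|^2}{\kappa_\mu(\xi)}\in[0,\infty].
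\]
Then
\begin{equation}\label{free}
\lim_{d\to\infty}d\,\E_d^\g(H)^2=\min_{\mu\in\M_\g}S_H(\mu)<\infty .
\end{equation}
If $1\notin K$, then also
\begin{equation}\label{fixed}
\lim_{d\to\infty}d\,\E_d^\Psi(H)^2=2S_H(\delta_1).
\end{equation}
\end{theorem}

The limit in (\ref{free}) is positive exactly when $H$ has a jump in $K^\circ$.

The theorems have a common interpretation. Near the frequency $\xi$, a causal filter with poles distributed as $d\cdot\mu$ can act like a filter that sees $d\,\kappa_\mu(\xi)$ future samples. The bound on the order limits the mass of $\mu$, and the bound on the gain limits its potential.

\section{High frequency signals with a single gap}\label{secGap}

We now take the setting of \cite{D23}. Let $0<\O_0<\O<\pi$ and
\[
K=\{e^{i\o}:\ \O_0\le|\o|\le\pi\},\qquad \Phi_\O(e^{i\o})=\mathbb{I}_{|\o|\ge\O},\qquad a=\tan(\O_0/2).
\]
Put
\[
\vartheta=\sum_{n\in\ZZ}e^{-2\g n^2},\qquad
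\rho=\vartheta^{-2}\Big(\sum_{n\in\ZZ}(-1)^ne^{-2\g n^2}\Big)^2 ,
\]
with $\vartheta=\rho=1$ for $\g=\infty$. For $\o\in(\O_0,\pi]$ and $w=a\cot(\o/2)\in[0,1)$, define
\begin{equation}\label{Lambda}
\Lambda_\g(\o)=\frac{a^2+w^2}{2a\,\vartheta^2}\times
\begin{cases}
\big[(1-w^2)(1-(1-\rho^2)w^2)\big]^{-1/2},& w^2\le 1/(1+\rho),\\[1mm]
\big[(1+\rho)\,w\,(1-w^2)\big]^{-1},& w^2> 1/(1+\rho).
\end{cases}
\end{equation}

\begin{theorem}\label{ThG}
For this set $K$, in the real case, the following statements hold.
\begin{itemize}
\item[(i)] The critical slope is
\[
\lambda_\g=\frac{\tan(\O_0/2)}{2\,\vartheta^2},
\]
and the limit (\ref{profile}) equals $1/\pi$ times the length of $\{\o\in(\O_0,\pi]:\Lambda_\g(\o)<\lambda\}$.
\item[(ii)] With $w=a\cot(\O/2)$,
\[
\lim_{d\to\infty}d\,\E_d^\g(\Phi_\O)^2=\frac1{2\pi^2\Lambda_\g(\O)},\qquad
\lim_{d\to\infty}d\,\E_d^\Psi(\Phi_\O)^2=\frac{2a\sqrt{1-w^2}}{\pi^2(a^2+w^2)} .
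\]
\end{itemize}
\end{theorem}

For example, if the gap is half of the circle, then the critical horizon is $d/2$ for unrestricted gain, and about $0.309\,d$ for gain $e^d$.

By (ii), the ratio $\E_d^\Psi(\Phi_\O)^2/\E_d^\infty(\Phi_\O)^2$ tends to $2$ if $\tan(\O/2)\ge\sqrt2\tan(\O_0/2)$. In this range the measure $\delta_1$ is optimal for $\g=\infty$, and the factor $2$ is gained by $o(d)$ extra poles. For smaller $\O$, the ratio tends to $1/(w\sqrt{1-w^2})>2$, and the optimal measure found in the proof splits into two equal masses at $e^{\pm i\beta}$, where
\[
\tan^2(\beta/2)=2\tan^2(\O_0/2)-\tan^2(\O/2).
\]

\section{An explicit predictor and left-sided degeneracy}\label{secExp}

Let $K$ be as in Section \ref{secGap}. Every slope below $\lambda_\infty=a/2$ is reached by a simple element of $\Psi_d$. The map
\begin{equation}\label{w}
w=ia\,\frac{z+1}{z-1}=ia\Big(\frac2{1-z^{-1}}-1\Big),\qquad z=\frac{w+ia}{w-ia},
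\end{equation}
sends $e^{i\o}$ to $a\cot(\o/2)$, the set $K$ to $[-1,1]$, and the exterior of $\DD$ to the upper half-plane. Let $\psi_d$ be the partial sum of degree $d$ of the Chebyshev series in $w$ of $z^T$. It belongs to $\Psi_d$. Its coefficients there are real, because replacing $w\in[-1,1]$ by $-w$ conjugates $z^T$.

Let $0<y<a$ and $r=y+\sqrt{1+y^2}$. The ellipse with foci $\pm1$ and minor semi-axis $y$ has sum of semi-axes $r$, and $|z|\le(a+y)/(a-y)$ inside it. If a function is analytic and bounded by $M$ in this ellipse, then its Chebyshev sum has error at most $2Mr^{-d}/(r-1)$ on $[-1,1]$; this is Bernstein's bound \cite[Theorem 8.2]{Tre}. Hence
\[
\max_K|z^T-\psi_d|\le\frac{2r^{-d}}{r-1}\Big(\frac{a+y}{a-y}\Big)^T .
\]
As $y\to0$, we have $\log r\sim y$ and $\log\frac{a+y}{a-y}\sim2y/a$. So, for a small fixed $y$, this bound is exponentially small whenever $T=T_d$ and $\limsup T_d/d<a/2$.

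Theorem 1 of \cite{D23} also covers classes $\X(\tau,\O_0)$, $\tau\in\{0,-1\}$, with left-sided degeneracy. They consist of real $x\in\ell_2$ such that the even extension (for $\tau=0$) or the odd extension (for $\tau=-1$) of $x|_{t\le\tau}$ belongs to $\X(K)$. As observed there, a causal predictor cannot distinguish $x$ from this extension up to time $\tau$. The extension has norm at most $\sqrt2\|x\|_{\ell_2}$, so
\[
\sup_{t\le\tau-T}|x(t+T)-\widehat y(t)|\le\sqrt2\,\|z^T-R\|_K\,\|x\|_{\ell_2}.
\]
Thus our upper bounds for prediction, with their growing horizons, apply to these classes too.

\section{Proofs}\label{secProof}

A quantity is called {\em negligible} if it is $O(d^{-n})$ for every $n$. Constants $C$ do not depend on $d$.

We use the standard properties of Green functions, harmonic measure and the Riesz decomposition \cite{AG,Ran}. The domain $D$ is regular, so $g$ is continuous off the diagonal. Also, $g(z,p)=g(p,z)=g(1/\bar z,1/\bar p)$. It follows that $\M_\g$ is weakly compact. It contains a measure with $g_\mu(\infty)>0$, namely a small multiple of $m$, since $g_m(z)=g(z,0)$ is positive and bounded for $|z|>1$.

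We also use the classical solution of the obstacle problem: a continuous function $f\ge0$ with compact support in $D$ has a least superharmonic majorant $W$ in $D$, and $W$ is continuous and is harmonic on $\{W>f\}$; see \cite[Chapter 8]{HKM}.

\subsection*{Potentials and growth of rational functions}

\begin{lemma}\label{lemG}
Consider positive measures on $\overline\DD$ of mass at most $1$.
\begin{itemize}
\item[(a)] Let $I\subset K^\circ$ be compact. The limit in (\ref{kappa}) exists uniformly in $\xi\in I$ and in $\mu$. If $\mu_n\to\mu$ weakly, then $\kappa_{\mu_n}\to\kappa_\mu$ uniformly on $I$.
\item[(b)] If $g_\mu(\infty)=0$, then $\kappa_\mu\equiv0$. Otherwise $\kappa_\mu\ge g_\mu(\infty)/2$, and on each arc of $K^\circ$ the function $\o\mapsto\kappa_\mu(e^{i\o})$ is strictly convex and tends to $+\infty$ at both ends.
\item[(c)] Let $\mu\ne0$ have finite support in $\overline\DD\setminus K$, and put $\kappa_\mu=+\infty$ on $\TT\setminus K^\circ$. Then $g_\mu(z)\le C\dist(z,K)^{1/2}$ near $K$. If $I\subset\TT$ is compact and $b<\min_I\kappa_\mu$, then there is $s_0>0$ such that $g_\mu(e^s\xi)\ge b|s|$ for $\xi\in I$ and $|s|\le s_0$.
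\end{itemize}
\end{lemma}

{\em Proof.} For $p\in\overline\DD$, the function $g(\cdot,p)$ is harmonic in $|z|>1$ and continuous up to $\TT$, apart from a possible logarithmic singularity at $p$. So it is the Poisson integral of its boundary values. By Tonelli's theorem,
\[
g_\mu(z)=\int_{\TT\setminus K}\frac{|z|^2-1}{|z-\eta|^2}\,g_\mu(\eta)\,dm(\eta)\quad(|z|>1),\qquad
\int g_\mu\,dm=g_\mu(\infty)\le\max_{\overline\DD}g(\infty,\cdot).
\]
This gives the uniform limit in (a), and the formula
\begin{equation}\label{kform}
\kappa_\mu(\xi)=2\int_{\TT\setminus K}\frac{g_\mu(\eta)}{|\xi-\eta|^2}\,dm(\eta).
\end{equation}
If $\mu_n\to\mu$ weakly, then $g_{\mu_n}\to g_\mu$ uniformly on each circle $|z|=e^s$, $s>0$. This completes (a).

The kernel in (\ref{kform}) is $|e^{i\o}-e^{i\alpha}|^{-2}=\frac14\sin^{-2}\frac{\o-\alpha}2$. It is at least $1/4$ and is strictly convex in $\o$. This proves (b), except for the behaviour at the ends.

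Let $\xi_0$ be an endpoint of $K$, and let $p\notin K$. Use the local coordinate $\zeta=\pm i\log(z/\xi_0)$, with the sign for which $K$ becomes $\{\zeta\le0\}$. As a function of $\sqrt\zeta$, the function $g(\cdot,p)$ is positive and harmonic in a half-disc and vanishes on its diameter. Hence, near $\xi_0$,
\begin{equation}\label{end}
C_p^{-1}\Re\sqrt\zeta\le g(z,p)\le C_p\Re\sqrt\zeta .
\end{equation}
In particular, $\int g(\eta,p)|\xi_0-\eta|^{-2}dm(\eta)=\infty$. If $g_\mu(\infty)>0$, then $\mu$ charges the complement of $K$, and Fatou's lemma in (\ref{kform}) gives $\kappa_\mu(\xi)\to\infty$ as $\xi\to\xi_0$.

The upper bound in (c) follows from (\ref{end}) near the endpoints, and from the reflection principle near the other points of $K$. For the lower bound, note that $g(z,p)-g(1/\bar z,p)\ge0$ for $z\in\DD$. Indeed, this difference is zero if $|p|=1$ and is the Green function of $\DD$ if $|p|<1$. So we need only consider $s>0$. By compactness, it suffices to check that
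\[
g_\mu(e^s\xi)/s\to\kappa_\mu(\xi_0)\quad\mbox{as } s\downarrow0,\ \xi\to\xi_0,
\]
for each $\xi_0\in\TT$. For $\xi_0\in K^\circ$ this follows from (a). For $\xi_0\notin K$ it follows from $g_\mu(\xi_0)>0$. At an endpoint it follows from (\ref{end}), since $|\Im\zeta|=s$ and $\Re\sqrt\zeta\ge|\Im\zeta|/(2|\zeta|^{1/2})$. $\Box$

\medskip
Part (a) of the next lemma is an $L_2$ form of the Bernstein--Walsh inequality. Part (b) turns the bound on the gain into a bound on a potential. Its proof is a partial balayage argument; cf.\ \cite{GS}.

\begin{lemma}\label{lemBW}
Let $R$ be a rational function, finite at infinity, with poles $p_1,\dots,p_n\in\overline\DD\setminus K$ listed with multiplicity. Let $\|R\|_K\le B$ and $G=\sum_j g(\cdot,p_j)$. There is $C=C(K,B)$ with the following properties.
\begin{itemize}
\item[(a)] $|R(z)|\le Cs^{-2}e^{G(z)}$ for $|z|=e^s$, $0<|s|\le1$.
\item[(b)] If $R\in\RR_d^\g$, then there is $\nu\in\M_\g$ such that $|R(z)|\le Cs^{-2}e^{d\,g_\nu(z)}$ for $|z|=e^s$, $0<s\le1$.
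\end{itemize}
\end{lemma}

{\em Proof.} We may assume $R\not\equiv0$. Let $u$ solve the Dirichlet problem in $D$ with data $\log^+|R|$. Then $u\ge0$ and $u(z)=u(1/\bar z)$.

Let $\varpi$ be the harmonic measure of $D$ at infinity. On each arc of $K$, it is dominated by the equilibrium measure of that arc, whose density is bounded apart from inverse square root singularities at the ends. Hence $d\varpi/dm\in L_{4/3}$. We apply Jensen's inequality, Harnack's inequality in $|z|>1$, and H\"older's inequality with exponents $4$ and $4/3$. This gives
\[
e^{u(z)/2}\le\coth\frac{|s|}2\int_K(1+|R|^{1/2})\,d\varpi\le\frac{C}{|s|},\qquad |z|=e^s,\quad 0<|s|\le1 .
\]
The function $W_0=G+u-\log|R|$ is superharmonic in $D$, since its singularities at the poles cancel. Its lower limits on $K$ are non-negative. So $W_0\ge0$, which proves (a).

For (b), let $\sigma$ be the measure on $\TT$ with density $\sum_j(1-|p_j|^2)/|\eta-p_j|^2$ with respect to $m$. Its mass is $n\le d$. For $|z|>1$, the function $g(z,\cdot)$ is harmonic in $\DD$ and continuous on $\overline\DD$, so $g_\sigma(z)=G(z)$. The density is bounded, so $g_\sigma$ is continuous in $D$. Since $g_\sigma(z)=g_\sigma(1/\bar z)$, it tends to zero on $K$. If $\g=\infty$, we take $\nu=\sigma/d$.

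Let $\g<\infty$. We have $|R|\le e^{\g d}$ for $|z|\ge1$. Therefore $W_0\ge g_\sigma-\g d$ at the points of $D$ with $|z|\ge1$. The same holds in $\DD$ by the minimum principle, since $g_\sigma$ is harmonic there and $W_0\ge0$ near $K$.

Let $W$ be the least superharmonic majorant of $(g_\sigma-\g d)^+$ in $D$. Then $W\le W_0$ and $W\le g_\sigma$. Either $W\equiv0$ or $W>0$, so in both cases $W$ is harmonic on $\{W>g_\sigma-\g d\}$. The function $U=g_\sigma-W$ is continuous, and $0\le U\le\g d$. It is superharmonic on the open set $\{U<\g d\}$. At the remaining points it takes its maximum, so the mean value inequality holds there too. Thus $U$ is superharmonic in $D$.

Since $0\le U\le g_\sigma$, the function $U$ is a Green potential, $U=g_{\sigma'}$. Since $g_\sigma-U=W$ is superharmonic, $\sigma'\le\sigma$. Hence $\nu=\sigma'/d$ belongs to $\M_\g$. Finally, for $|z|>1$,
\[
\log|R|=u+g_\sigma-W_0\le u+U=u+d\,g_\nu .\qquad\Box
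\]

\subsection*{Localization in frequency}

The next lemma is a quantitative form of the usual almost analytic extension argument; cf.\ \cite[Section 3.1]{Hor}.

\begin{lemma}\label{lemF}
Let $\chi\in C^\infty(\TT)$, $I=\supp\chi$, and $0<s_0\le1$. Let $F$ be holomorphic in $|z|>1$, and let $F(e^s\,\cdot)$ converge in $L_1(I)$, as $s\downarrow0$, to a function also denoted by $F$. Suppose that, for some $M>0$ and some real $N$,
\[
|F(e^s\xi)|\le Ms^{-2}e^{Ns},\qquad \xi\in I,\quad 0<s\le s_0 .
\]
Then, for all integers $n\ge1$ and $k>N$,
\[
|\widehat{\chi F}(k)|\le C(n,\chi,s_0)\,M\,(k-N)^{-n}.
\]
If $F$ is holomorphic in $\DD$ and satisfies these assumptions with $e^{-s}$ in place of $e^s$, then the same bound holds for $\widehat{\chi F}(-k)$.
\end{lemma}

{\em Proof.} Regard $\chi$ as a function of $\o$. Choose a smooth $\varphi$ equal to $1$ near $0$ and to $0$ for $s\ge s_0$. Put
\[
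\widetilde\chi(s,\o)=\varphi(s)\sum_{j=0}^{n+1}\chi^{(j)}(\o)\frac{(-is)^j}{j!},\qquad
f(s,\o)=F(e^{s+i\o})\,e^{-k(s+i\o)} .
\]
The function $\widetilde\chi(s,\cdot)$ is supported in $I$. The sum telescopes under $\partial_s+i\partial_\o$, so $|(\partial_s+i\partial_\o)\widetilde\chi|\le Cs^{n+1}$. Since $\partial_sf=-i\partial_\o f$, integration by parts gives
\[
\frac{d}{ds}\int_{-\pi}^\pi\widetilde\chi f\,d\o=\int_{-\pi}^\pi f\,(\partial_s+i\partial_\o)\widetilde\chi\,d\o .
\]
Integrating over $0<s<s_0$, we get
\[
|\widehat{\chi F}(k)|\le CM\int_0^\infty s^{n-1}e^{-(k-N)s}ds=CM\,(n-1)!\,(k-N)^{-n}.
\]
For the last statement, apply this to $F(1/z)$ and $\chi(1/z)$. $\Box$

\begin{lemma}\label{lemLow}
Let $R_d\in\RR_d^\g$ be given for infinitely many $d$, with $\|R_d\|_K$ bounded. Then there are a subsequence and a measure $\mu\in\M_\g$ with the following property. If $\chi\in C^\infty(\TT)$ is supported in $K^\circ$ and $b>\max_{\supp\chi}\kappa_\mu$, then $\|\Pi^+_{bd}(\chi R_d)\|$ is negligible along the subsequence.

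If instead $1\notin K$ and $R_d\in\Psi_d$, then this holds with $\mu=\delta_1$, for both $\Pi^+_{bd}$ and $\Pi^-_{bd}$.
\end{lemma}

{\em Proof.} Take $\nu_d$ from Lemma \ref{lemBW}(b), and pass to a subsequence with $\nu_d\to\mu\in\M_\g$. Let $\max_{\supp\chi}\kappa_\mu<b'<b$. By Lemma \ref{lemG}(a), there is $s_0\in(0,1]$ such that $g_{\nu_d}(e^s\xi)\le b's$ for $\xi\in\supp\chi$, $0<s\le s_0$, and large $d$. Lemma \ref{lemF} gives $|\widehat{\chi R_d}(k)|\le C_n(k-b'd)^{-n}$. It remains to sum the squares over $k>bd$.

For $R_d\in\Psi_d$, use Lemma \ref{lemBW}(a), the identity $g(z,1)=g(1/\bar z,1)$, and both parts of Lemma \ref{lemF}. $\Box$

\medskip
We turn to the converse. Let $\nu=\sum_l c_l\delta_{p_l}$ be a non-zero finitely supported measure on $\overline\DD\setminus K$ of mass at most $1$, with $c_l>0$. Let $\LL_d(\nu)$ be the span of $1$ and of the functions $(z-p_l)^{-j}$, $1\le j\le\lfloor c_ld\rfloor$. In particular, $\LL_d(\delta_1)=\Psi_d$. We write $\dist_K$ for the distance in $L_2(K,m)$, and extend $\kappa_\nu$ to $\TT$ as in Lemma \ref{lemG}(c).

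\begin{lemma}\label{lemUp}
If $\chi\in C^\infty(\TT)$ and $0<b<\min_{\supp\chi}\kappa_\nu$, then
$\max_{|k|\le bd}\dist_K(\chi z^k,\LL_d(\nu))$
is negligible. For $\chi\equiv1$, it is $O(e^{-cd})$ for some $c>0$.
\end{lemma}

{\em Proof.} By duality, the distance is the supremum of $|\widehat{\chi h}(-k)|$ over the functions $h$ that vanish outside $K$, have $\|h\|\le1$, and satisfy $\int_K hR\,dm=0$ for all $R\in\LL_d(\nu)$. For such $h$, put
\[
F(z)=\int_K\frac{\eta\,h(\eta)}{\eta-z}\,dm(\eta),\qquad G_d=\sum_l\lfloor c_ld\rfloor\,g(\cdot,p_l).
\]
The function $F$ is holomorphic in $D$, and $|F(z)|\le1/\dist(z,K)$. It equals $\sum_{k\ge0}\widehat h(k)z^k$ for $|z|<1$ and $-\sum_{k<0}\widehat h(k)z^k$ for $|z|>1$. So $h$ is the difference of its inner and outer boundary values in $L_2$.

The function $\eta(\eta-p_l)^{-j}$ belongs to $\LL_d(\nu)$ for $1\le j\le\lfloor c_ld\rfloor$. Hence $F$ vanishes at $p_l$ to order at least $\lfloor c_ld\rfloor$, and $\log|F|+G_d$ is subharmonic in $D$. By Lemma \ref{lemG}(c), for large $d$ we have $G_d\le C$ wherever $\dist(z,K)\le d^{-2}$. The maximum principle on the rest of $D$ gives
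\[
|F(z)|e^{G_d(z)}\le C\max\{d^2,\,1/\dist(z,K)\},\qquad z\in D .
\]
Let $b<b'<\min_{\supp\chi}\kappa_\nu$. We have $G_d\ge(d-C)g_\nu$. By Lemma \ref{lemG}(c), there is $s_0\in(0,1]$ such that, for large $d$,
\[
|F(e^s\xi)|\le Cd^2s^{-2}e^{-b'd|s|},\qquad \xi\in\supp\chi,\quad 0<|s|\le s_0 .
\]
Both parts of Lemma \ref{lemF}, with $N=-b'd$, now give $|\widehat{\chi h}(k)|\le C_nd^{2-n}$ for $|k|\le bd$. If $\chi\equiv1$, then Cauchy's estimates on the circles $|z|=e^{\pm s_0}$ give $|\widehat h(k)|\le Cd^2e^{-(b'-b)s_0d}$ for these $k$. $\Box$

\subsection*{Placing the poles}

\begin{lemma}\label{lemD}
Let $\mu\in\M_\g$ and $g_\mu(\infty)>0$. There are non-zero finitely supported measures $\mu_n$ on $\DD$, of mass less than $1$, that converge weakly to $\mu|_{\TT\setminus K}$ and have the following property. For each $n$ there is $\g_n<\g$ such that
\[
\max_\TT|R_d|=O(e^{\g_nd})
\]
whenever $R_d\in\LL_d(\mu_n)$ and $\|R_d\|_K$ is bounded. In particular, such $R_d$ belong to $\RR_d^\g$ for large $d$.
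\end{lemma}

{\em Proof.} We make three changes to $\mu|_{\TT\setminus K}$, each arbitrarily small in the weak topology, to obtain $\mu_n$ with $\max_{|z|\ge1}g_{\mu_n}<\g$. For $\g=\infty$ this inequality is automatic.

First, restrict the measure to a large compact set $Y\subset\TT\setminus K$ and multiply it by $1-\e$. Its potential is then at most $(1-\e)\g$ for $|z|>1$.

Second, move each $p\in Y$ to $rp$, where $r<1$ is close to $1$. The function
\[
g(z,rp)-g(z,p)-\log\left|\frac{z-p}{z-rp}\right|
\]
is harmonic in $D$. Its values on $K$ tend to zero as $r\to1$, uniformly in $p\in Y$. Moreover, $|(z-p)/(z-rp)|\le2/(1+r)$ for $|z|\ge1$. Hence $g(z,rp)\le g(z,p)+o(1)$, uniformly in $|z|>1$ and $p\in Y$.

Third, approximate the resulting measure by one with finite support in $rY$ and the same mass. The potentials converge uniformly on $|z|\ge1$, since $g$ is uniformly continuous on $\{1\le|z|\le\infty\}\times rY$.

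Now fix $n$. By continuity, there are $s\in(0,1]$ and $\g_n<\g$ such that $g_{\mu_n}\le\g_n$ in the annulus $e^{-s}\le|z|\le e^s$. The functions $R_d$ have no poles there. Apply Lemma \ref{lemBW}(a) on the two boundary circles, and then the maximum principle. $\Box$

\medskip
Part (a) of the next lemma is a form of Wiener's theorem on the atoms of a measure. Part (b) uses clustered poles in the manner of \cite{New}.

\begin{lemma}\label{lemBV}
Let $H$ have bounded variation on $\TT$ and jumps $J(\xi)$, and let $H^+=\Pi_0^+H$.
\begin{itemize}
\item[(a)] For either sign, $N\|\Pi_N^\pm H\|^2\to(4\pi^2)^{-1}\sum_\xi|J(\xi)|^2$ as $N\to\infty$.
\item[(b)] There are rational functions $Q_d$, finite at infinity and with $o(d)$ poles, all in $\DD$, such that $\max_\TT|Q_d|=O(\log d)$ and $\|H-H^+-Q_d\|=O(d^{-2/3})$.
\end{itemize}
\end{lemma}

{\em Proof.} We may take $H$ right-continuous. Put $q_k=\int\xi^{-k}dH(\xi)=2\pi ik\,\widehat H(k)$. By dominated convergence,
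\[
\frac1N\sum_{k=1}^N|q_{\pm k}|^2=\iint\frac1N\sum_{k=1}^N(\eta/\xi)^{\pm k}\,dH(\xi)\,\overline{dH(\eta)}\ \longrightarrow\ \sum_\xi|J(\xi)|^2 .
\]
Summation by parts shows that $N\sum_{k>N}|q_{\pm k}|^2/k^2$ has the same limit. This proves (a).

For (b), cut $\TT$ into $O(d^{2/3})$ half-open arcs, inside each of which the variation of $H$ is $O(d^{-2/3})$. Let $H_d$ be the step function that equals, on each arc, the value of $H$ at its left end. Then $\|H-H_d\|=O(d^{-2/3})$, and the jumps $J_d$ of $H_d$ satisfy $\sum|J_d|\le C$. Comparing Fourier coefficients, we get
\begin{equation}\label{logs}
H_d-\Pi_0^+H_d=\widehat H_d(0)+\frac i{2\pi}\sum_\xi J_d(\xi)L(\xi/z),\qquad
L(y)=\sum_{k\ge1}\frac{y^k}k=\int_0^1\frac{y\,dr}{1-ry}.
\end{equation}
Let $n=\lceil2\log_2d\rceil$. The part of this integral with $r>1-2^{-n}$ has $L_2(\TT)$ norm at most $\int_{1-2^{-n}}^1(1-r)^{-1/2}dr\le2/d$. We discard it.

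For $0\le l<n$, let $r_l$ be the midpoint of $[1-2^{-l},1-2^{-l-1}]$. For $r$ in this interval and $|y|=1$,
\[
\frac y{1-ry}=\sum_{j\ge0}\frac{y^{j+1}(r-r_l)^j}{(1-r_ly)^{j+1}},\qquad
|1-r_ly|\ge\tfrac34\,2^{-l},\qquad |r-r_l|\le\tfrac14\,2^{-l}.
\]
Keeping only the terms with $j<n$ changes the integral over the interval by at most $3^{-n}$. We obtain a rational function $L_n$ with $\|L-L_n\|=O(1/d)$ and $\max_\TT|L_n|=O(n)$. The function $L_n(\xi/z)$ vanishes at infinity and has at most $n^2$ poles, located at the points $r_l\xi\in\DD$. Define $Q_d$ by replacing $L$ with $L_n$ in (\ref{logs}). It has $O(d^{2/3}\log^2d)$ poles and satisfies both estimates. $\Box$

\subsection*{Proofs of the theorems}

{\em Proof of Theorem \ref{ThP}.} We start with the lower bound in (iii). Choose $R_d\in\RR_d^\g$ whose errors are within $1/d$ of $\E_d^\g(z^{T_d})$. The norms $\|R_d\|_K$ are bounded, because $0\in\RR_d^\g$. Apply Lemma \ref{lemLow} to a subsequence that realizes the lower limit of the errors, and let $\mu$ be the resulting measure.

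Let $\chi$ be smooth, with $0\le\chi\le1$, and supported in the open set $\{\xi\in K^\circ:\kappa_\mu(\xi)<\lambda\}$. Choose $b$ with $\max_{\supp\chi}\kappa_\mu<b<\lambda$. Since $T_d-bd\to\infty$, along the subsequence we have
\[
\|z^{T_d}-R_d\|_K\ge\|\Pi^+_{bd}(\chi z^{T_d})\|-\|\Pi^+_{bd}(\chi R_d)\|\longrightarrow\|\chi\| .
\]
Taking the supremum over $\chi$, we obtain $\liminf\E_d^\g(z^{T_d})^2\ge m\{\kappa_\mu<\lambda\}$ for this $\mu$.

To prove (iii), including the existence of the minimum, it remains to show that
\begin{equation}\label{upP}
\limsup\E_d^\g(z^{T_d})^2\le m\{\kappa_\mu<\lambda\}\qquad\mbox{for every }\mu\in\M_\g .
\end{equation}
If $\lambda=\infty$, or if $\lambda>0$ and $\kappa_\mu\equiv0$, then $R=0$ suffices. If $\lambda=0$, the right side does not depend on $\mu$. So we may assume that $\lambda<\infty$ and $g_\mu(\infty)>0$.

Take $\mu_n$ from Lemma \ref{lemD}. Let $\chi$ be smooth, with $0\le\chi\le1$, and supported in the open set $\{\xi\in\TT:\kappa_{\mu_n}(\xi)>\lambda\}$. By Lemma \ref{lemUp}, there are $R_d\in\LL_d(\mu_n)$ with $\|\chi z^{T_d}-R_d\|_K\to0$. They belong to $\RR_d^\g$ for large $d$. So the left side of (\ref{upP}) is at most $\|1-\chi\|_K^2$. Taking the infimum over $\chi$ bounds it by $m\{\kappa_{\mu_n}\le\lambda\}$. Mass on $K$ does not affect the potential, so $\kappa_{\mu_n}\to\kappa_\mu$ on $K^\circ$, and
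\[
\limsup_{n\to\infty} m\{\kappa_{\mu_n}\le\lambda\}\le m\{\kappa_\mu\le\lambda\}=m\{\kappa_\mu<\lambda\}.
\]
The last equality holds by strict convexity. This proves (iii).

By Lemma \ref{lemG}(a), the function $\mu\mapsto\inf\kappa_\mu$ is upper semicontinuous on the compact set $\M_\g$. So its maximum $\lambda_\g$ exists and is finite. It is positive by Lemma \ref{lemG}(b). Since $\kappa_\mu$ is continuous, the right side of (\ref{profile}) vanishes exactly when $\lambda\le\lambda_\g$. Statement (i) follows by passing to subsequences on which $T_d/d$ converges in $[0,\infty]$.

For (ii), let $\mu$ attain $\lambda_\g$, and take $\mu_n$ from Lemma \ref{lemD}. Each arc of $K^\circ$ contains a compact subarc at both ends of which $\kappa_\mu$ is larger than at some interior point. For large $n$, the same holds for $\kappa_{\mu_n}$. By convexity, $\kappa_{\mu_n}$ attains its minimum over the arc in this subarc. Hence $\min\kappa_{\mu_n}\to\lambda_\g$. Fix $n$ and $b$ with $\limsup T_d/d<b<\min\kappa_{\mu_n}$. Lemma \ref{lemUp} with $\chi\equiv1$ and Lemma \ref{lemD} give (ii). $\Box$

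\medskip
{\em Proof of Theorem \ref{ThF}.} We start with the lower bounds. Choose $R_d\in\RR_d^\g$ with $\|H-R_d\|_K\le\E_d^\g(H)+1/d$. Apply Lemma \ref{lemLow} to a subsequence that realizes $\liminf d\,\E_d^\g(H)^2$, and let $\mu$ be the resulting measure.

Take finitely many jump points $\xi_j\in K^\circ$, and put $b_j=\kappa_\mu(\xi_j)+\e$, where $\e>0$. Choose smooth functions $0\le\chi_j\le1$ with disjoint supports in $K^\circ$, such that $\chi_j(\xi_j)=1$ and $\kappa_\mu<b_j$ on $\supp\chi_j$. By Lemma \ref{lemLow}, and by Lemma \ref{lemBV}(a) applied to $\chi_jH$,
\[
d\,\|H-R_d\|_K^2\ge d\sum_j\big\|\Pi^+_{b_jd}\big(\chi_j(H-R_d)\big)\big\|^2
\ge\sum_j\frac{|J(\xi_j)|^2}{4\pi^2b_j}-o(1)
\]
along the subsequence. Let $\e\to0$ and exhaust the set of jumps. This gives $\liminf d\,\E_d^\g(H)^2\ge S_H(\mu)$.

For $R_d\in\Psi_d$, we have $\mu=\delta_1$, and we may add the orthogonal terms with $\Pi^-_{b_jd}$. This gives $\liminf d\,\E_d^\Psi(H)^2\ge2S_H(\delta_1)$.

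For the upper bounds, let $\nu$ be as in Lemma \ref{lemUp}. The function $1/\kappa_\nu$ is continuous on $\TT$ and vanishes outside $K^\circ$. Given $\e>0$, choose finitely many smooth real functions $\chi_j$ and numbers $b_j>0$ such that
\[
\sum_j\chi_j^2=1\ \mbox{ on }\TT,\qquad
\frac1{\kappa_\nu}<\frac1{b_j}\le\frac1{\kappa_\nu}+\e\ \mbox{ on }\supp\chi_j .
\]
Fix $f\in L_2(\TT)$, and put $f_j=(\Pi^+_{b_jd}+\Pi^-_{b_jd})(\chi_jf)$. Then
\[
f=\sum_j\chi_j(\chi_jf-f_j)+\sum_j\chi_jf_j .
\]
The first sum is a combination, with bounded coefficients, of $O(d)$ functions $\chi_jz^k$ with $|k|\le b_jd$. By Lemma \ref{lemUp}, its distance from $\LL_d(\nu)$ is negligible. The second sum satisfies $|\sum\chi_jf_j|^2\le\sum|f_j|^2$ pointwise. Hence, up to a negligible term,
\begin{equation}\label{IMS}
\dist_K(f,\LL_d(\nu))^2\le\sum_j\Big(\|\Pi^+_{b_jd}(\chi_jf)\|^2+\|\Pi^-_{b_jd}(\chi_jf)\|^2\Big).
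\end{equation}
By Lemma \ref{lemBV}(a), for either sign,
\begin{equation}\label{tails}
\lim_{d\to\infty} d\sum_j\|\Pi^\pm_{b_jd}(\chi_jH)\|^2
=\sum_\xi\frac{|J(\xi)|^2}{4\pi^2}\sum_j\frac{\chi_j(\xi)^2}{b_j}
\le S_H(\nu)+\e\sum_\xi|J(\xi)|^2 .
\end{equation}
Taking $f=H$ and $\nu=\delta_1$, and letting $\e\to0$, completes the proof of (\ref{fixed}).

Now take $f=H^+$. The norms of $\Pi^-_{b_jd}(\chi_jH^+)$ and $\Pi^+_{b_jd}(\chi_j(H-H^+))$ are at most $\|H\|\sum_{|k|>b_jd}|\widehat\chi_j(k)|$, which is negligible. So (\ref{IMS}) and (\ref{tails}) give
\[
\limsup d\,\dist_K(H^+,\LL_d(\nu))^2\le S_H(\nu).
\]
Let $\mu\in\M_\g$ with $g_\mu(\infty)>0$, and let $\nu=\mu_n$ be from Lemma \ref{lemD}. Let $R_d\in\LL_d(\mu_n)$ be the best approximation to $H^+$ on $K$, and take $Q_d$ from Lemma \ref{lemBV}(b). The sum $R_d+Q_d$ has at most $\mu_n(\DD)d+o(d)$ poles, and its gain is $O(e^{\g_nd}+\log d)$. So it belongs to $\RR_d^\g$ for large $d$. Therefore
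\[
\limsup d\,\E_d^\g(H)^2\le S_H(\mu_n).
\]
We have $\kappa_{\mu_n}\ge g_{\mu_n}(\infty)/2\to g_\mu(\infty)/2>0$. By dominated convergence, $S_H(\mu_n)\to S_H(\mu)<\infty$.

If $g_\mu(\infty)=0$, then either $S_H(\mu)=\infty$ or $S_H$ vanishes identically. So $\limsup d\,\E_d^\g(H)^2\le S_H(\mu)$ for every $\mu\in\M_\g$. Together with the lower bound, this proves (\ref{free}). $\Box$

\medskip
{\em The real case of Theorems \ref{ThP} and \ref{ThF}.} If $R$ has real coefficients, then $\sigma$, $W$ and $\nu$ in Lemma \ref{lemBW} are invariant under conjugation. So is the measure $\mu$ in Lemma \ref{lemLow}, and the lower bounds follow as before. For the upper bounds, perform the three steps of Lemma \ref{lemD} symmetrically, and replace each resulting filter $R$ by $\frac12\big(R(z)+\overline{R(\bar z)}\big)$. This increases neither the error nor the gain. It preserves $\LL_d(\mu_n)$ and $\Psi_d$, and it at most doubles the number of poles of $Q_d$. $\Box$

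\medskip
{\em Proof of Theorem \ref{ThG}.} The main step is the identity
\begin{equation}\label{max}
\max_{\mu\in\M_\g}\kappa_\mu(e^{i\o})=\Lambda_\g(\o),\qquad \O_0<\o\le\pi .
\end{equation}

{\em Step 1: potentials as analytic functions.} Let $w$ be as in (\ref{w}), and let $v=w/\sqrt{1-w^2}=\tan(\arcsin w)$. The map $w\mapsto v$ sends the plane cut along the real rays $|w|\ge1$ conformally onto
\[
\Sigma=\C\setminus\{iy:\ y \mbox{ real},\ |y|\ge1\},
\]
and it preserves the sign of the imaginary part.

Conjugate points $p,\bar p\in\TT\setminus K$ correspond to $w=\pm1/c$ with $-1<c<1$. By conformal invariance, $g(z,p)=\Im\arcsin\frac{w-c}{1-cw}$ for $|z|>1$. Moreover,
\[
\frac12\Big(\arcsin\frac{w-c}{1-cw}+\arcsin\frac{w+c}{1+cw}\Big)=\arctan(\alpha v),\qquad \alpha=\sqrt{1-c^2},
\]
since both sides vanish at $w=0$ and have derivative $\alpha(1-c^2w^2)^{-1}(1-w^2)^{-1/2}$. So, for $|z|>1$, the potentials of symmetric measures on $\TT$ of mass at most $1$ are exactly the functions
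\begin{equation}\label{Theta}
g_\mu(z)=\Im\Theta(v),\qquad \Theta(v)=\int_{(0,1]}\arctan(\alpha v)\,d\sigma(\alpha),
\end{equation}
where $\sigma$ is a positive measure of mass at most $1$. The condition $\mu\in\M_\g$ means that $|\Im\Theta|\le\g$ in $\Sigma$. Since $|dw/d\o|=(a^2+w^2)/(2a)$, we have
\begin{equation}\label{kTheta}
\kappa_\mu(e^{i\o})=\frac{a^2+w^2}{2a(1-w^2)^{3/2}}\,\Theta'(v).
\end{equation}

{\em Step 2: the extremal functions.} Put $\Delta(\phi)=(\cos^2\phi+\rho^2\sin^2\phi)^{1/2}$ and
\[
\mathsf K=\int_0^{\pi/2}\frac{d\phi}{\Delta(\phi)},\qquad
\mathsf K'=\int_0^1\frac{dy}{\sqrt{(1-y^2)(1-\rho^2y^2)}} .
\]
Jacobi's formulas for the nome $e^{-2\g}$ state that $\rho$ is the complementary modulus, that $2\mathsf K/\pi=\vartheta^2$, and that $\pi\mathsf K'/\mathsf K=2\g$; see \cite[Chapters 21--22]{WW}. Let
\[
A(v)=\frac\pi{2\mathsf K}\int_0^v\frac{du}{\sqrt{(1+u^2)(1+\rho^2u^2)}} .
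\]
For $\g<\infty$, this is a Schwarz--Christoffel integral with $A(+\infty)=\pi/2$ and $A(\pm i)=\pm i\g$. It maps the half-plane $\Re v>0$ conformally onto the rectangle $\{0<\Re\zeta<\pi/2,\ |\Im\zeta|<\g\}$. By reflection, it maps $\Sigma$ conformally onto $\{|\Re\zeta|<\pi/2,\ |\Im\zeta|<\g\}$. For $\g=\infty$ we have $A=\arctan$, and these two mapping properties remain true.

The elementary integral
\[
\frac2\pi\int_0^{\pi/2}\frac{d\phi}{1+\Delta(\phi)^2v^2}=\frac1{\sqrt{(1+v^2)(1+\rho^2v^2)}}
\]
shows that
\[
A(\alpha v)=\int_0^{\pi/2}\arctan\big(\alpha\Delta(\phi)v\big)\,\frac{d\phi}{\mathsf K\Delta(\phi)},\qquad 0<\alpha\le1 .
\]
So $A(\alpha v)$ has the form (\ref{Theta}). Since $\alpha\Sigma\subset\Sigma$, it corresponds to a measure from $\M_\g$.

{\em Step 3: optimality.} Let $\Theta\not\equiv0$ correspond to any measure from $\M_\g$. By (\ref{Theta}), we have $|\Re\Theta|<\pi/2$ in $\Sigma$, and $\Re\Theta>0$ for $\Re v>0$. By the open mapping theorem, $|\Im\Theta|<\g$. So $f=A^{-1}\circ\Theta$ maps $\Sigma$ into itself and the right half-plane into itself. It is real on the real axis, and $f(0)=0$.

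The Schwarz lemma in $\Sigma$ gives $f'(0)\le1$. The Schwarz--Pick lemma in the half-plane gives $f'(v)\le f(v)/v$ for $v>0$. So $f(v)/v$ is non-increasing, and $\alpha:=f(v)/v\in(0,1]$. Consequently,
\[
\Theta'(v)=A'(f(v))f'(v)\le\alpha A'(\alpha v).
\]
For $v=0$, this inequality holds with $\alpha=1$. Together with Step 2, this shows that, for $v\ge0$,
\[
\max_{\mu\in\M_\g}\Theta'(v)=\frac1{\vartheta^2}\max_{0<\alpha\le1}\frac{\alpha}{\sqrt{(1+\alpha^2v^2)(1+\rho^2\alpha^2v^2)}} .
\]
The function $u/\sqrt{(1+u^2)(1+\rho^2u^2)}$ increases on $[0,\rho^{-1/2}]$ up to the value $1/(1+\rho)$, and then decreases. So the maximum is attained at $\alpha=1$ if $v^2\le1/\rho$, that is, if $w^2\le1/(1+\rho)$. Otherwise it is attained at $\alpha=1/(v\sqrt\rho)$. Substitution into (\ref{kTheta}) gives (\ref{max}).

{\em Step 4: conclusion.} By symmetry and Lemma \ref{lemG}(b), every non-zero $\kappa_\mu(e^{i\o})$ is strictly decreasing on $(\O_0,\pi]$. Hence
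\[
\lambda_\g=\max_{\mu\in\M_\g}\kappa_\mu(-1)=\Lambda_\g(\pi)=\frac a{2\vartheta^2}.
\]
By (\ref{max}), the function $\Lambda_\g$ is strictly decreasing as well. It is continuous and tends to $+\infty$ at $\O_0$. Let $\lambda_\g<\lambda<\infty$, and define $\o_\lambda$ by $\Lambda_\g(\o_\lambda)=\lambda$. For every $\mu\in\M_\g$, the set $\{\kappa_\mu<\lambda\}$ contains the arc $\o_\lambda<|\o|\le\pi$. For the measure that attains (\ref{max}) at $\o_\lambda$, the two sets coincide. The cases $\lambda\le\lambda_\g$ and $\lambda=\infty$ are immediate. This proves (i).

The function $\Phi_\O$ has two jumps of modulus $1$, so $S_{\Phi_\O}(\mu)=1/(2\pi^2\kappa_\mu(e^{i\O}))$. For $\mu=\delta_1$ we have $\Theta=\arctan$, and (\ref{kTheta}) gives $\kappa_{\delta_1}=(a^2+w^2)/(2a\sqrt{1-w^2})$. Now (ii) follows from Theorem \ref{ThF} and (\ref{max}). $\Box$

\section{Concluding remarks}\label{secC}

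\begin{enumerate}
\item An additive noise of $\ell_2$ norm $\e_d$, with arbitrary spectrum, changes the output of a filter from $\RR_d^\g$ by at most $\e_de^{\g d}$ at each time. So the accuracy in (\ref{profile}) is still achieved if $\e_d=o(e^{-\g d})$, and the accuracy in (\ref{free}) is still achieved if $\e_d=o(d^{-1/2}e^{-\g d})$.
\item Theorems \ref{ThP} and \ref{ThF} allow gaps anywhere on $\TT$. The formulas of Theorem \ref{ThG} carry over to low frequency signals and ideal low-pass filters by the substitution $z\mapsto-z$.
\item For several gaps, we have no closed formulas. However, $\M_\g$ is convex and $\kappa_\mu$ is linear in $\mu$, so $\lambda_\g$ and the constant in (\ref{free}) are the values of convex optimization problems.
\item The lower bounds concern linear time-invariant filters of order $d$, as $d\to\infty$ with $\g$ fixed. They do not cover time-varying or non-linear filters with a state of the same dimension.
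\end{enumerate}

\end{document}
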